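\documentclass{article}
\usepackage[a4paper,total={6in,10in]}{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\UCB}{\mathrm{UCB}}
\newcommand{\LP}{\textbf{LP}}
\newcommand{\SLP}{\textbf{SLP}}

\title{The Exact Regret--Violation Frontier of Bandits\\ with Minimum Aggregated Revenue Constraints}
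\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a contextual bandit where each arm must earn a minimum revenue across contexts, round-wise regret and round-wise constraint violation cannot both be small. Existing algorithms make one of them polylogarithmic and the other $\tilde O(\sqrt T)$, and their sum is known to be $\Omega(\sqrt T)$. We determine the asymptotic trade-off, including its leading constants. On every non-degenerate instance with a saturated constraint, and for every $a\in[0,1/2)$, our algorithm has regret $O(T^a)$ and violation at most $2\Gamma_V\sqrt{(1-2a)T\log T}+O(\sqrt T)$, where $\Gamma_V\le1$ is explicit. The same holds with the two metrics exchanged and another explicit constant. In particular, either metric can be bounded. When both are of order $\sqrt T$, their coefficients follow a curve given by a convex Gaussian problem. For Gaussian rewards we prove matching lower bounds in all three regimes, at almost every such instance and locally minimax around each of them. These results also disprove a logarithmic regret lower bound stated in earlier work.
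\end{abstract}

\section{Introduction}

A multi-armed bandit learner has to collect reward while it learns which actions are good~\cite{LS}. In many applications it also has obligations. A platform that routes users to content providers, for example, may have promised each provider a minimum revenue. It can keep this promise in any category of requests, and it would like to do so where the loss in total reward is smallest.

Ben Yahmed, El Ferchichi, Abeille and Perchet~\cite{BEAP} formalized this problem as the multi-armed bandit with aggregated revenue constraints (\textbf{MAB-ARC}). They measure a regret $\cR_T$ and a violation $\cV_T$, in which a surplus in one round does not offset a deficit in another. Their algorithm \textbf{OLP} has $O(\log^2T)$ regret and their algorithm \textbf{OPLP} has $O(\log^2T)$ violation. In both cases the other metric is $O(\log^2T+\sqrt{|\cA|T\log T})$, where $\cA$ is the set of arms whose constraint is saturated at the optimum.

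These are two points of a trade-off, each located up to logarithmic factors. We compute the whole trade-off to leading order. Table~\ref{tab} summarizes the comparison.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
 & Expected regret & Expected violation\\
\midrule
\textbf{OLP}~\cite{BEAP} & $O(\log^2T)$ & $O(\sqrt{|\cA|T\log T})$\\
\textbf{OPLP}~\cite{BEAP} & $O(\sqrt{|\cA|T\log T})$ & $O(\log^2T)$\\
\textbf{OPALP}~\cite{BY} (signed metrics) & $O(\log T)$ & $\tilde O(\sqrt T)$\\
\midrule
Theorem~\ref{th:R}, $0\le a<1/2$ & $O(T^a)$ & $(2\Gamma_V+o(1))\sqrt{(1-2a)T\log T}$\\
Theorem~\ref{th:V}, $0\le a<1/2$ & $(2\Gamma_R+o(1))\sqrt{(1-2a)T\log T}$ & $O(T^a)$\\
Theorem~\ref{th:B}, $\theta>0$ & $(2r(b_\theta)+o(1))\sqrt T$ & $(2v(b_\theta)+o(1))\sqrt T$\\
\bottomrule
\end{tabular}
\caption{Upper bounds on a fixed non-degenerate instance with $\cA\neq\emptyset$. The constants are given in Definition~\ref{def:front}. By Theorem~\ref{th:low}, they are optimal.}
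\label{tab}
\end{table}

\subsection{Related Work}

The closest work is~\cite{BEAP}. Besides the bounds above, it proves $\E[\cR_T+\cV_T]=\Omega(\sqrt T)$ in a local minimax sense around one instance with three arms. It also states that consistent policies have $\Omega(\log T)$ regret on that instance; we return to this in Section~\ref{sec:low}. The model without contexts is due to Baudry et al.~\cite{Baudry}. With closely related metrics, they make one metric bounded and the other $\tilde O(\sqrt T)$, and they give asymptotic lower bounds of order $\sqrt T$. Their bounded guarantees use the fact that the constraints force the arms to be sampled, which fails with contexts.

For safe linear bandits over polytopes, Gangrade et al.~\cite{GCS} obtain $O(\log^2T)$ regret with $\tilde O(\sqrt T)$ violation, and an $\Omega(\sqrt T)$ lower bound on the larger of the two. For contextual bandits with general constraints, square-root bounds appear in~\cite{SSF,GZL}, and without cancellation in~\cite{PGG}. Ben Yahmed~\cite{BY} recently obtained $O(\log T)$ regret with $\tilde O(\sqrt T)$ violation on non-degenerate instances of that general model, for metrics that allow cancellation. To our knowledge, none of these works identifies the leading constants of the trade-off or shows that the factor $\sqrt{\log T}$ is needed.

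Several of our tools are classical. The lower bound follows the principle of Le Cam and Bahadur that superefficiency is confined to null sets~\cite[Ch.~8]{vdV}; see~\cite{DR,YY} for local minimax theory in offline stochastic optimization. Tightening constraints by a vanishing margin is standard, see for instance~\cite{Liu}. Spending a reward surplus on exploration is the idea behind conservative bandits~\cite{Wu}. Following an empirical leader while exploring sparingly with an optimistic index appears in~\cite{Wang}. We also use the index of~\cite[Ch.~8]{LS} and the method of mixtures~\cite{APS}.

\subsection{Challenges and Contributions}

The two metrics react differently to estimation errors. Violation depends on the error in each saturated constraint separately. Regret depends on a single weighted sum of these errors. Inflating or deflating every mean by a confidence width ignores this difference. A second difficulty is that pairs outside the optimal support must be explored, even when the regret has to stay bounded. Finally, a sharp lower bound must handle adaptive sampling and events of polynomially small probability. Our contributions are as follows.
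\begin{enumerate}
\item We give an algorithm, \SLP, that solves the empirical linear program after shifting its thresholds. Depending on the shift, it meets any regular budget between $O(1)$ and $o(\sqrt T)$ on either metric, or reaches any point of an explicit curve at scale $\sqrt T$.
\item We prove that its leading constants are optimal in all these regimes, among all policies and for almost every non-degenerate instance with a saturated constraint.
\item When no constraint is saturated, we show that the same algorithm has bounded violation and logarithmic regret with the Lai--Robbins constant. In~\cite{BEAP} both bounds are $O(\log^2T)$.
\end{enumerate}

\section{Problem Statement}

\paragraph{Notations.} The arms are $\cK=\{1,\dots,K\}$, the contexts form a finite set $\cC$, and $\kappa=K|\cC|$. The letter $j=(k,c)$ denotes an arm--context pair. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$, and $\|\cdot\|$ is the Euclidean norm. An allocation is a matrix $w=(w_{k,c})$ whose columns are probability vectors, and $\cW$ is the set of allocations. An allocation is deterministic if it selects one arm in each context.

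\subsection{Setting}

Contexts are i.i.d.\ with probabilities $p_c>0$, and we put $p_j=p_c$ for $j=(k,c)$. In round $t$ the learner computes $w(t)\in\cW$ from the previous rounds, possibly with internal randomization. It then observes $c_t$, draws an arm from column $c_t$ of $w(t)$, and observes a reward. The successive rewards of pair $j$ are i.i.d.\ with unknown mean $\mu_j$. They are independent of the other pairs and of the contexts. The thresholds $\lambda=(\lambda_k)$ are known. We fix $p$ and $\lambda$ throughout and call $\mu\in\R^\kappa$ the instance.

\paragraph{Planning Problem.} The revenue of arm $k$ and the total revenue are
\[
g_k(\mu,w)=\sum_{c}p_c\,\mu_{k,c}\,w_{k,c},\qquad f(\mu,w)=\sum_kg_k(\mu,w).
\]
The benchmark is the value $f^\star(\mu)$ of
\[
\LP(\mu,\lambda):\qquad\max_{w\in\cW}f(\mu,w)\quad\text{subject to}\quad g_k(\mu,w)\ge\lambda_k\ \text{ for all }k\in\cK.
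\]

\paragraph{Learning Problem.} We use the metrics of~\cite{BEAP}.
\begin{definition}
The regret and the constraint violation are
\[
\cR_T=\sum_{t=1}^T\big(f^\star(\mu)-f(\mu,w(t))\big)_+,\qquad
\cV_T=\sum_{t=1}^T\sum_{k\in\cK}\big(\lambda_k-g_k(\mu,w(t))\big)_+.
\]
\end{definition}

\subsection{Assumptions}

The assumptions are also those of~\cite{BEAP}.
\begin{assumption}[Sub-Gaussian rewards]\label{as:1}
Each centered reward $\xi$ satisfies $\E e^{u\xi}\le e^{u^2/2}$ for all $u\in\R$.
\end{assumption}
\begin{assumption}[Known context probabilities]\label{as:2}
The learner knows $p$.
\end{assumption}
\begin{assumption}[Non-degeneracy]\label{as:3}
$\LP(\mu,\lambda)$ has a unique solution $w^\star$. Exactly $\kappa$ constraints are active at $w^\star$, counting the revenue constraints, the sign constraints and the $|\cC|$ normalizations.
\end{assumption}
Strict feasibility follows from Assumption~\ref{as:3}, by Lemma~\ref{lem:lp} below. Define the saturating arms and the optimal support by
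\[
\cA=\{k:g_k(\mu,w^\star)=\lambda_k\},\qquad\cS=\{j:w^\star_j>0\}.
\]
The set $\cA$ is written $\cK\cap\mathcal I^\star$ in~\cite{BEAP}. The count in Assumption~\ref{as:3} says that $|\cS|=|\cC|+|\cA|$. Let $\cM$ be the set of non-degenerate instances with $\cA\ne\emptyset$.

\section{Oracle Behavior and Frontier Characterization}

\paragraph{Local Structure of the Optimal Planning.} We start from standard facts of linear programming. Both lemmas of this section are proved in Appendix~\ref{app:oracle}.

\begin{lemma}[Stability and regret identity]\label{lem:lp}
Let $\mu^\circ$ be non-degenerate, with sets $\cA$ and $\cS$. For $(\mu,\lambda')$ near $(\mu^\circ,\lambda)$, the program $\LP(\mu,\lambda')$ has a unique solution. This solution has the same sets $\cA$ and $\cS$ and is Lipschitz in $(\mu,\lambda')$. Every arm of $\cA$ occurs in $\cS$. Moreover, there are unique coefficients $\alpha_k>0$ and $\Delta_j>0$, Lipschitz in $\mu$, such that for all $w\in\cW$,
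\begin{equation}\label{eq:id}
f^\star(\mu)-f(\mu,w)=\sum_{k\in\cA}\alpha_k\big(g_k(\mu,w)-\lambda_k\big)+\sum_{j\notin\cS}p_j\Delta_jw_j.
\end{equation}
\end{lemma}

In particular $\cM$ is open. The $\alpha_k$ are the Lagrange multipliers of the revenue constraints. If $\cA=\emptyset$, then $w^\star$ selects the unique best arm of each context and $\Delta_{k,c}=\max_i\mu_{i,c}-\mu_{k,c}$.

\paragraph{Frontier Characterization.} Suppose that $w^\star$ has been played for $t$ rounds with unit-variance rewards. Pair $j$ then has about $tp_jw^\star_j$ samples. The estimate of $g_k(\mu,w^\star)$ therefore has variance about $\sigma_k^2/t$, where
\[
\sigma_k^2=\sum_cp_cw^\star_{k,c}
\]
is the probability of playing arm $k$. A learner that aims at the revenue $\lambda_k+b_k/\sqrt t$ misses its target by a nearly Gaussian error with this variance. Together with~\eqref{eq:id}, this motivates the following definition.

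\begin{definition}[Frontier]\label{def:front}
Let $\mu\in\cM$ and let $(G_k)_{k\in\cA}$ be independent standard Gaussians. For $b\in\R^\cA$ and $\theta>0$, set
\begin{gather*}
r(b)=\E\Big(\sum_{k\in\cA}\alpha_k(b_k+\sigma_kG_k)\Big)_+,\qquad v(b)=\sum_{k\in\cA}\E(b_k+\sigma_kG_k)_-,\\
L(\theta)=\min_b\{r(b)+\theta v(b)\}.
\end{gather*}
The constants for the two ends of the frontier are
\[
\Gamma_V=\frac{s}{\max_{k\in\cA}\alpha_k}\quad\text{with}\quad s=\Big(\sum_{k\in\cA}\alpha_k^2\sigma_k^2\Big)^{1/2},\qquad\qquad\Gamma_R=\sum_{k\in\cA}\alpha_k\sigma_k.
\]
\end{definition}
Since $\sum_k\sigma_k^2\le1$, we have $\Gamma_V\le1$.

\begin{lemma}[Optimal shift]\label{lem:shift}
The minimum defining $L(\theta)$ is attained at a unique point $b_\theta=b_\theta(\alpha,\sigma)$. This point is continuous in the positive parameters $(\theta,\alpha,\sigma)$. It satisfies $\|b_\theta\|\le C\|\sigma\|$, where $C$ is locally bounded in $(\theta,\alpha)$. As $\theta$ ranges over $(0,\infty)$, $r(b_\theta)$ takes every positive value.
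\end{lemma}

If a single arm saturates, this is a newsvendor problem. With $\Phi$ and $\varphi$ the Gaussian distribution function and density, $b_\theta=\sigma\Phi^{-1}\big(\frac\theta{\alpha+\theta}\big)$ and $L(\theta)=(\alpha+\theta)\sigma\varphi(b_\theta/\sigma)$.

\section{Algorithms}

\paragraph{Confidence Set.} Let $n_j(t)$ be the number of pulls of pair $j$ before round $t$. Let $\hat\mu_j(t)$ be the average of their rewards, or $0$ if there are none. Define
\[
\UCB_j(t)=\hat\mu_j(t)+\sqrt{2\beta(t)/n_j(t)},\qquad\beta(t)=\log(1+t\log^2t),
\]
with $\UCB_j(t)=\infty$ if $n_j(t)=0$. The analysis uses the standardized errors on the optimal support,
\[
Z(t)=\Big(\sqrt{n_j(t)}\,\big(\mu_j-\hat\mu_j(t)\big)\Big)_{j\in\cS}.
\]
The next bound, proved in Appendix~\ref{app:conf}, has the exact Gaussian exponent and does not deteriorate with $t$.

\begin{proposition}[Confidence set]\label{prop:conf}
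Under Assumption~\ref{as:1}, for every policy and all $t\ge1$, $c_0>0$ and $y>0$,
\[
\Prob\Big(\min_{j\in\cS}n_j(t)\ge c_0t,\ \|Z(t)\|\ge y\Big)\le e^{1/(2c_0)}(1+y)^\kappa e^{-y^2/2}.
\]
\end{proposition}

\paragraph{Shifted Linear Programming.} Call pair $j$ \emph{trusted} in round $t$ if $n_j(t)\ge t^{1/4}$. The algorithm mixes a base allocation $\tilde w(t)$ with a deterministic exploration allocation $e(t)$. Ties are broken by a fixed rule.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{SLP: Shifted Linear Programming.} Inputs: $\lambda$, $p$ and a shift rule. In round $t$:
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item If every context has a trusted pair, let $d(t)$ select in each context a trusted pair with the largest empirical mean.
\item \emph{Greedy round.} If $d(t)$ exists and $g_k(\hat\mu(t),d(t))\ge\lambda_k$ for all $k$, set $\tilde w(t)=d(t)$. Let $e(t)$ select in each context an arm with the largest $\UCB$.
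\item \emph{LP round.} Otherwise, let $e(t)$ select in each context a least sampled arm. If all counts are positive and $\hat\mu(t)\in\cM$, compute the solution $\hat w$, the saturating set $\hat\cA$ and the multipliers $\hat\alpha$ of $\LP(\hat\mu(t),\lambda)$. Put
\[
\hat\sigma_k^2=t\sum_c\frac{(p_c\hat w_{k,c})^2}{n_{k,c}(t)}\quad(k\in\hat\cA),\qquad\hat s^2=\sum_{k\in\hat\cA}\hat\alpha_k^2\hat\sigma_k^2.
\]
Obtain $\hat b$ from the shift rule, with $\hat b_k=0$ outside $\hat\cA$. Let $\tilde w(t)$ solve $\LP(\hat\mu(t),\lambda+\hat b/\sqrt t)$. If any of these objects is undefined, let $\tilde w(t)$ be uniform.
\item Play $w(t)=(1-t^{-2/3})\,\tilde w(t)+t^{-2/3}e(t)$.
\end{enumerate}
\end{minipage}}
\end{center}

A \emph{budget} is a nondecreasing sequence with $1\le B_t\le\sqrt t$ such that $B_t/\sqrt t$ is nonincreasing and tends to $0$. Given a budget, put
\[
z_t=\sqrt{\log(t/B_t^2)}.
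\]
For example, $B_t=t^a$ with $0\le a<1/2$ gives $z_t^2=(1-2a)\log t$. We use three shift rules.
\begin{itemize}
\item \emph{Optimistic.} For one arm $k\in\hat\cA$ with the largest multiplier, $\hat b_k=-(z_t+2)\hat s/\hat\alpha_k$. All other shifts are zero.
\item \emph{Pessimistic.} $\hat b_k=(z_t+2)\hat\sigma_k$ for every $k\in\hat\cA$.
\item \emph{Balanced}, with parameter $\theta>0$. $\hat b=b_\theta(\hat\alpha,\hat\sigma)$.
\end{itemize}
\SLP{} does not need the horizon, a gap, a feasibility margin or a feasible allocation.

\section{Main results}

\subsection{Algorithm guarantees}

The four theorems below hold under Assumptions~\ref{as:1}--\ref{as:3} and are proved in Appendix~\ref{app:up}. The $O(\cdot)$ and $o(\cdot)$ terms depend on the instance. In Theorems~\ref{th:R}--\ref{th:B} they are uniform when $\mu$ ranges over a small neighborhood of any point of $\cM$, the laws of the centered rewards being fixed.

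\begin{theorem}[Budget on the regret]\label{th:R}
If $\cA\ne\emptyset$, then for every budget, \SLP{} with the optimistic rule satisfies
\[
\E[\cR_T]=O(B_T),\qquad\E[\cV_T]\le2\Gamma_V\sqrt{T\log(T/B_T^2)}+O(\sqrt T).
\]
\end{theorem}

\begin{theorem}[Budget on the violation]\label{th:V}
If $\cA\ne\emptyset$, then for every budget, \SLP{} with the pessimistic rule satisfies
\[
\E[\cR_T]\le2\Gamma_R\sqrt{T\log(T/B_T^2)}+O(\sqrt T),\qquad\E[\cV_T]=O(B_T).
\]
\end{theorem}

\begin{theorem}[Balanced regime]\label{th:B}
If $\cA\ne\emptyset$, then for every $\theta>0$, \SLP{} with the balanced rule satisfies
\[
\E[\cR_T]\le(2r(b_\theta)+o(1))\sqrt T,\qquad\E[\cV_T]\le(2v(b_\theta)+o(1))\sqrt T.
\]
\end{theorem}

\begin{theorem}[No saturating arm]\label{th:0}
If $\cA=\emptyset$, then \SLP{} with any of the three rules satisfies
\[
\limsup_{T\to\infty}\frac{\E[\cR_T]}{\log T}\le\sum_{j\notin\cS}\frac2{\Delta_j},\qquad\E[\cV_T]=O(1).
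\]
\end{theorem}

\paragraph{Discussion.} With $B_t=1$, Theorems~\ref{th:R} and~\ref{th:V} replace the $O(\log^2T)$ regret of \textbf{OLP} and the $O(\log^2T)$ violation of \textbf{OPLP} by constants. In Theorem~\ref{th:R} the leading term of the violation is then at most $2\sqrt{T\log T}$, whatever the numbers of arms, contexts and saturated constraints. The factor $\sqrt{|\cA|}$ disappears because only one constraint is relaxed, namely the one that returns the most reward per unit of violation. The constant in Theorem~\ref{th:0} is the Lai--Robbins constant of the unconstrained Gaussian problem~\cite[Ch.~8 and~16]{LS}.

\subsection{Lower Bound}\label{sec:low}

Here the rewards are Gaussian with variance one, and $\E_\mu$ denotes expectation on instance $\mu$. The proof is in Appendix~\ref{app:low}.

\begin{theorem}[Lower bound]\label{th:low}
Fix a budget and any policy, which may depend on $T$. For Lebesgue-almost every $\mu\in\cM$:
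\begin{enumerate}[label=(\roman*)]
\item if $\E_\mu[\cR_T]=O(B_T)$, then $\displaystyle\limsup_{T\to\infty}\frac{\E_\mu[\cV_T]}{\sqrt{T\log(T/B_T^2)}}\ge2\Gamma_V$;
\item if $\E_\mu[\cV_T]=O(B_T)$, then $\displaystyle\limsup_{T\to\infty}\frac{\E_\mu[\cR_T]}{\sqrt{T\log(T/B_T^2)}}\ge2\Gamma_R$;
\item for every $\theta>0$, $\displaystyle\limsup_{T\to\infty}\frac{\E_\mu[\cR_T+\theta\cV_T]}{\sqrt T}\ge2L(\theta)$.
\end{enumerate}
For \emph{every} $\mu\in\cM$ and every neighborhood $U\subset\cM$ of $\mu$, the three statements also hold with $\E_\mu$ replaced by $\sup_{\mu'\in U}\E_{\mu'}$ and $\limsup$ replaced by $\liminf$.
\end{theorem}

\paragraph{Discussion.} Parts (i) and (ii) match Theorems~\ref{th:R} and~\ref{th:V}. In particular, polylogarithmic regret forces a violation of order $\sqrt{T\log T}$, and conversely. By (iii), a policy with regret at most $(2r(b_\theta)+o(1))\sqrt T$ has $\limsup\E_\mu[\cV_T]/\sqrt T\ge2v(b_\theta)$. With Theorem~\ref{th:B} and Lemma~\ref{lem:shift}, this shows that
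\[
\big\{\big(2r(b_\theta),\,2v(b_\theta)\big):\theta>0\big\}
\]
is the Pareto frontier at scale $\sqrt T$. The exceptional null set cannot be removed, since a policy may always play the optimal allocation of one fixed instance.

\paragraph{On Free Exploration.} The nominal instance of~\cite{BEAP} is
\[
(p_c\mu_{k,c})_{k,c}=\begin{pmatrix}3&1&1\\0&1/2&0\\0&0&2\end{pmatrix},\qquad\lambda=(1,\tfrac14,1).
\]
Its unique solution is $w^\star_{1,1}=w^\star_{3,3}=1$ and $w^\star_{1,2}=w^\star_{2,2}=1/2$. It is non-degenerate, with $\cA=\{2\}$, $\alpha_2=1$ and $\sigma_2^2=p_2/2$. The local minimax value of $\E[\cR_T+\cV_T]$ at this instance is therefore asymptotic to $2\sqrt{p_2T/\pi}$.

Theorem 3(ii) of~\cite{BEAP} states that every consistent policy has regret $\Omega(\log T)$ on this instance. In its proof, consistency means regret $O(\sqrt T)$ here and on the instance where $p_3\mu_{1,3}$ is raised above $2$. The latter also lies in $\cM$, with $\cA=\{2,3\}$. By Theorem~\ref{th:R} with $B_t=1$, \SLP{} has bounded regret on both, so the statement is false.

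The gap is in the last step of that proof, which bounds the regret from below by the number of pulls of the pair $(1,3)$. This omits the first sum in~\eqref{eq:id}, which can be negative. The pair does have to be explored. But in each round, a small shortfall on arm $2$ creates a reward surplus that covers the cost of exploring.

\section{Limitations and Future Work}

Our results are asymptotic. The lower-order terms contain a burn-in time that depends on the conditioning of the linear program, and we have not optimized it. For short horizons or nearly degenerate instances, the gap-explicit bounds of~\cite{BEAP,BY} may be smaller. We prove nothing for degenerate instances, and we give no lower bound when $\cA=\emptyset$.

The constants are shown to be optimal for Gaussian rewards and known context probabilities. Finding the frontier for other reward families, or when $p$ must be estimated, remains open.

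\section*{Conclusion}

On non-degenerate instances with a saturated constraint, the asymptotic trade-off between regret and violation depends only on the multipliers and the playing probabilities of the saturating arms. Shifting the thresholds of the empirical linear program attains this trade-off over the whole range from bounded regret to bounded violation.

\appendix

\section{Useful Inequalities}

Let $\hat\mu_{j,n}$ be the average of the first $n$ rewards of pair $j$. By Assumption~\ref{as:1}, for $u\ge0$,
\begin{equation}\label{eq:hoef}
\Prob\big(\pm(\hat\mu_{j,n}-\mu_j)\ge u\big)\le e^{-nu^2/2}.
\end{equation}
For positive $\alpha$ and $y\in\R^\cA$ we have $(\min_k\alpha_k)\sum_k(y_k)_+\le\ip\alpha y+(\max_k\alpha_k)\sum_k(y_k)_-$. Hence, with $C$ locally bounded in $\alpha$,
\begin{equation}\label{eq:coer}
\|y\|\le C\Big(\ip\alpha y_++\sum_k(y_k)_-\Big).
\end{equation}

\begin{lemma}\label{lem:sum}
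Let $h(z)=e^{-z^2/2-z/2}$. For every budget, $\sum_{t\le T}h(z_t)/\sqrt t\le11B_T$.
\end{lemma}
\begin{proof}
Write $B=B_T$. The terms with $t\le B^2$ sum to at most $2B$. For $B^2<t\le T$ we have $z_t^2\ge\log(t/B^2)$, so the $t$-th term is at most $(B/t)\exp(-\frac12\sqrt{\log(t/B^2)})$. This expression is at most $1$ and decreases in $t$. Its sum is thus at most $1+B\int_0^\infty e^{-\sqrt u/2}du=1+8B$.
\end{proof}

\section{Oracle Behavior}\label{app:oracle}

\begin{proof}[Proof of Lemma~\ref{lem:lp}]
Introduce the slack variables $u_k=g_k(\mu,w)-\lambda'_k$. The program then has nonnegative variables $(w,u)$ and $K+|\cC|$ linearly independent equations. At $(\mu^\circ,\lambda)$ the unique solution is a vertex with $|\cS|+K-|\cA|=K+|\cC|$ positive coordinates. The corresponding columns therefore form an invertible matrix. For $k\in\cA$, its row for constraint $k$ is nonzero, so arm $k$ occurs in $\cS$.

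Solve the equations for these basic variables and substitute in $f$. This expresses $f$ uniquely as an affine function of $(u_k)_{k\in\cA}$ and $(w_j)_{j\notin\cS}$. Call its coefficients $-\alpha_k$ and $-p_j\Delta_j$. They do not depend on $\lambda'$. The expression is valid whatever the signs of the variables.

At $(\mu^\circ,\lambda)$, a small increase of one nonbasic variable preserves feasibility. By uniqueness it strictly decreases $f$, so $\alpha_k>0$ and $\Delta_j>0$. These coefficients and the basic solution are smooth functions of $(\mu,\lambda')$ near $(\mu^\circ,\lambda)$. The coefficients and the basic variables thus stay positive, and the basic solution remains the unique optimum. Taking $\lambda'=\lambda$ gives~\eqref{eq:id}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
The function $r$ is convex. The function $v$ is strictly convex, since its Hessian is diagonal with entries $\varphi(b_k/\sigma_k)/\sigma_k$. Jensen's inequality and~\eqref{eq:coer} give $\|b\|\le C(r(b)+\theta v(b))$. So there is a unique minimizer, and comparison with $b=0$ gives $\|b_\theta\|\le C\|\sigma\|$. Continuity follows from uniqueness, local boundedness and the joint continuity of the objective.

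For any fixed $b$ we have $r(b_\theta)\le r(b)+\theta v(b)$. As $\inf r=0$, it follows that $r(b_\theta)\to0$ when $\theta\to0$. In the same way, $v(b_\theta)\to0$ when $\theta\to\infty$. This forces every coordinate of $b_\theta$ to tend to $+\infty$, so $r(b_\theta)\to\infty$. The intermediate value theorem concludes.
\end{proof}

\section{Confidence Set Construction}\label{app:conf}

\begin{proof}[Proof of Proposition~\ref{prop:conf}]
Write $n_j=n_j(t)$ and $X_j=n_j(\hat\mu_j(t)-\mu_j)$. For $u\in\R^\cS$, the variable $\exp\sum_{j\in\cS}(u_jX_j-u_j^2n_j/2)$ is a supermartingale in $t$, so its mean is at most $1$. Averaging over $u\sim\mathcal N(0,I/\rho)$ gives
\[
\E\prod_{j\in\cS}\Big(1+\frac{n_j}\rho\Big)^{-1/2}\exp\frac{X_j^2}{2(n_j+\rho)}\le1.
\]
Take $\rho=t/y^2$. On the event in the statement, $n_j/\rho\le y^2$ and
\[
\sum_{j\in\cS}\frac{X_j^2}{n_j+\rho}=\sum_{j\in\cS}\frac{Z_j(t)^2}{1+\rho/n_j}\ge\frac{y^2}{1+1/(c_0y^2)}\ge y^2-\frac1{c_0}.
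\]
Markov's inequality gives the result.
\end{proof}

\section{Upper Bounds}\label{app:up}

We first show that \SLP{} has found the structure of the optimal allocation after a time of finite mean. We then expand both metrics in terms of the shift and of $Z(t)$, and apply Proposition~\ref{prop:conf}.

Fix a non-degenerate $\mu^\circ$ and let $\mu$ range over a small closed ball $U$ around it. The positive constants $C$ and $c_0$ may change from line to line. They are uniform over $\mu\in U$ and do not depend on $t$ or $T$.

Call a deterministic allocation $d$ \emph{$\delta$-good} if $g_k(\mu,d)\ge\lambda_k-\delta$ for all $k$, and if in each context it selects an arm whose mean is within $3\delta$ of the largest one. We fix $\delta>0$ as follows; it is used only in the analysis.
\begin{itemize}
\item Suppose that $\cA\ne\emptyset$. A $0$-good allocation would be optimal, whereas $w^\star$ is not deterministic because $|\cS|>|\cC|$. There are finitely many deterministic allocations. We can thus take $\delta$ and $U$ so small that none is $\delta$-good for any $\mu\in U$.
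\item Suppose that $\cA=\emptyset$. We take any $\delta$ such that, on $U$, $3\delta<\Delta_j$ for all $j\notin\cS$ and $g_k(\mu,w^\star)\ge\lambda_k+\delta$ for all $k$.
\end{itemize}

\subsection{Identifying the Optimal Structure}

\begin{proposition}[Burn-in]\label{prop:burn}
There is a random time $\tau$ with $\E\tau\le C$ such that the following holds for all $t\ge\tau$.
\begin{enumerate}[label=(\roman*)]
\item If $\cA=\emptyset$, round $t$ is greedy, $\tilde w(t)=w^\star$, and $\UCB_j(t)\ge\mu_j-\delta$ for all $j$.
\item If $\cA\ne\emptyset$, round $t$ is an LP round with $\hat\cA=\cA$. Both $\hat w$ and $\tilde w(t)$ have support $\cS$, and $g_k(\hat\mu(t),\tilde w(t))=\lambda_k+\hat b_k/\sqrt t$ for $k\in\cA$. Moreover,
\begin{gather}
\|\hat\alpha-\alpha\|+\|\hat w-w^\star\|+\|\tilde w(t)-w^\star\|\le Ct^{-1/12},\label{eq:b1}\\
\min_{j\in\cS}n_j(t)\ge c_0t,\qquad c_0\le\hat\sigma_k\le C,\qquad\|\hat\sigma-\sigma\|\le C(\tau/t+t^{-1/12}).\label{eq:b2}
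\end{gather}
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{1. Good events.} For $t\ge2$ consider the following events.
\begin{enumerate}[label=(\alph*)]
\item $|\hat\mu_{j,n}-\mu_j|\le t^{-1/12}$ for all $j$ and all $n\ge(t/2)^{1/4}$.
\item $\hat\mu_{j,n}+\sqrt{2\beta(t/2)/n}\ge\mu_j-\delta$ for all $j$ and all $n\ge1$.
\item In some round $u\in[t/2,t]$, every pair $j$ selected by $e(u)$ has $n_j(u)\ge t^{1/4}$.
\item $|n_j(t)-p_j\sum_{u<t}w_j(u)|\le t^{2/3}$ for all $j$.
\end{enumerate}
By~\eqref{eq:hoef} and a union bound, (a) fails with probability at most $Ct^{1/6}\exp(-t^{1/12}/4)$. Likewise, (b) fails with probability at most
\[
\kappa e^{-\beta(t/2)}\sum_{n\ge1}e^{-n\delta^2/2}\le2\kappa\delta^{-2}e^{-\beta(t/2)},
\]
which is summable in $t$. By Azuma's inequality, (d) fails with probability at most $2\kappa\exp(-t^{1/3}/2)$.

For (c), let $D_u$ indicate that $e(u)$ selects a pair with $n_j(u)<t^{1/4}$. Let $I_u$ indicate that the pair pulled in round $u$ has $n_j(u)<t^{1/4}$. Put $q=t^{-2/3}\min_cp_c$. For $u\le t$, the conditional probability of $I_u=1$ given the past is at least $qD_u$. The conditional mean of $e^{-I_u}$ is then at most $e^{-qD_u/2}$, and so
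\[
\E\exp\sum_{t/2\le u\le t}(qD_u/2-I_u)\le1.
\]
We always have $\sum_uI_u\le\kappa(t^{1/4}+1)$. If (c) fails, then $\sum_uD_u\ge t/2$. Hence (c) fails with probability at most $\exp\big(\kappa(t^{1/4}+1)-\frac14t^{1/3}\min_cp_c\big)$.

Let $t_0$ be a large constant. Let $\tau_0$ be the first time, at least $t_0$, from which (a)--(d) hold forever. Once (b) holds, it holds at all later times. The other three failure probabilities decay faster than any power of $t$. Therefore $\E\tau_0=\sum_{t\ge0}\Prob(\tau_0>t)\le C$.

\textbf{2. The relevant pairs are trusted.} Let $t\ge\tau_0$. Since $t_0$ is large, $t^{-1/12}\le\delta$ and $\sqrt{2\beta(t)/t^{1/4}}\le\delta$. Take the round $u$ given by (c). If it is an LP round, then $e(u)$ selects least sampled arms, so all pairs are trusted at time $t$.

Suppose that round $u$ is greedy. In a context $c$, let $i$ and $j$ be the pairs selected by $e(u)$ and $d(u)$. Both are trusted at time $u$. Using (b), (c), the definition of $d(u)$ and (a), in this order,
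\[
\max_k\mu_{k,c}-\delta\le\UCB_i(u)\le\hat\mu_i(u)+\delta\le\hat\mu_j(u)+\delta\le\mu_j+2\delta.
\]
Also $\hat\mu_i(u)\le\mu_i+\delta$. So both $\mu_i$ and $\mu_j$ are within $3\delta$ of the maximum. By (a), $g_k(\mu,d(u))\ge g_k(\hat\mu(u),d(u))-\delta\ge\lambda_k-\delta$. Thus $d(u)$ is $\delta$-good, which is impossible if $\cA\ne\emptyset$. If $\cA=\emptyset$, we get $e(u)=w^\star$.

In summary, at time $t$ all pairs are trusted if $\cA\ne\emptyset$, and all pairs of $\cS$ are trusted if $\cA=\emptyset$.

\textbf{3. Proof of (i).} By (a), every trusted mean is accurate to within $\delta$. The choice of $\delta$ gives $d(t)=w^\star$ and shows that the test in step 2 of \SLP{} succeeds. The bound on the indices follows from (b). Take $\tau=\tau_0$.

\textbf{4. Proof of (ii).} By (a), $|\hat\mu_j(t)-\mu_j|\le t^{-1/12}$ for every $j$. Round $t$ is not greedy, because $d(t)$ would then be $\delta$-good. Lemma~\ref{lem:lp} applies to $\hat\mu(t)$ and gives the claims on $\hat\cA$, $\hat\alpha$ and $\hat w$.

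As all pairs are trusted, $\hat\sigma_k^2\le t^{3/4}$. Each of the three rules therefore satisfies
\[
\|\hat b\|/\sqrt t\le C(2+\sqrt{\log t})\,t^{-1/8}\le Ct^{-1/12},
\]
by Lemma~\ref{lem:shift} in the balanced case. A second application of Lemma~\ref{lem:lp} gives the claims on $\tilde w(t)$ and completes~\eqref{eq:b1}.

Summing~\eqref{eq:b1} over the rounds after $\tau_0$ and using (d), we obtain
\begin{equation}\label{eq:count}
|n_j(t)/t-p_jw^\star_j|\le C(\tau_0/t+t^{-1/12}).
\end{equation}
Let $\tau$ be a large constant multiple of $\tau_0$. Then $n_j(t)\ge c_0t$ for $j\in\cS$ and $t\ge\tau$. On this range, $\hat\sigma_k$ is bounded above and below. It is a Lipschitz function of $\hat w$ and $(n_j(t)/t)_{j\in\cS}$, and it equals $\sigma_k$ when these are $w^\star$ and $(p_jw^\star_j)_{j\in\cS}$. This proves~\eqref{eq:b2}.
\end{proof}

The rounds before $\tau$ contribute $O(1)$ to both expected metrics. Replacing $\tau$ by its maximum with a constant preserves the proposition, so below we may assume that $t$ is large. We never need $\tau$ to be a stopping time.

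\subsection{Expansion of the Two Metrics}

Let $\cA\ne\emptyset$ and $t\ge\tau$. By~\eqref{eq:b1}, no arm outside $\cA$ violates its constraint. Write $Z=Z(t)$ and
\[
Y_k=\sqrt t\,\big(g_k(\mu,w(t))-\lambda_k\big)\quad(k\in\cA),\qquad F=\sqrt t\,\big(f^\star(\mu)-f(\mu,w(t))\big).
\]
The regret of round $t$ is $F_+/\sqrt t$ and its violation is $\sum_k(Y_k)_-/\sqrt t$.

Let $a_k\in\R^\cS$ have entries $p_c\hat w_{k,c}\sqrt{t/n_{k,c}(t)}$ on the pairs of arm $k$, and zero elsewhere. These vectors are orthogonal and $\|a_k\|=\hat\sigma_k$. Hence $\bar a=\sum_k\hat\alpha_ka_k$ has norm $\hat s$.

\begin{lemma}\label{lem:exp}
For $t\ge\tau$ and $k\in\cA$, both
\[
|Y_k-\hat b_k-\ip{a_k}Z|\qquad\text{and}\qquad|F-\ip{\hat\alpha}{\hat b}-\ip{\bar a}Z|
\]
are at most $Ct^{-1/13}(1+\|Z\|)$.
\end{lemma}
\begin{proof}
Exploration changes $Y_k$ by $O(\sqrt t\cdot t^{-2/3})$. Since $g_k$ is linear in the means, Proposition~\ref{prop:burn} gives
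\[
Y_k=\hat b_k+\sum_{c:(k,c)\in\cS}p_c\tilde w_{k,c}(t)\sqrt{t/n_{k,c}(t)}\;Z_{k,c}+O(t^{-1/6}).
\]
Replacing $\tilde w(t)$ by $\hat w$ costs $O(t^{-1/12}\|Z\|)$. This proves the first bound, even with exponent $1/12$. Outside $\cS$ we have $w_j(t)\le t^{-2/3}$, so~\eqref{eq:id} gives $F=\ip\alpha Y+O(t^{-1/6})$. Replacing $\alpha$ by $\hat\alpha$ costs $O(t^{-1/12}(1+\|\hat b\|+\|Z\|))$. Finally, $\|\hat b\|\le C(2+\sqrt{\log t})$ by~\eqref{eq:b2}.
\end{proof}

By~\eqref{eq:b2} and Proposition~\ref{prop:conf}, $\Prob(t\ge\tau,\|Z\|\ge y)\le C(1+y)^\kappa e^{-y^2/2}$. Integrating this tail gives
\begin{align}
\E\big[\|Z\|^2\ind{t\ge\tau}\big]&\le C,\label{eq:m2}\\
\E\big[(1+\|Z\|)\ind{t\ge\tau,\ \|Z\|\ge z_t+1}\big]&\le C(2+z_t)^{\kappa+1}e^{-(z_t+1)^2/2}\le Ch(z_t).\label{eq:tail}
\end{align}

\subsection{Proof of Theorem~\ref{th:R}}

\paragraph{Regret.} The optimistic rule has $\ip{\hat\alpha}{\hat b}=-(z_t+2)\hat s$. By Lemma~\ref{lem:exp}, for $t\ge\tau$,
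\[
F\le\hat s\,(\|Z\|-z_t-2)+Ct^{-1/13}(1+\|Z\|).
\]
We have $\hat s\ge c_0$ and $z_t\le\sqrt{\log t}$, and $t$ is large. So $F\le0$ whenever $\|Z\|\le z_t+1$. In all cases $F\le C(1+\|Z\|)$. By~\eqref{eq:tail} and Lemma~\ref{lem:sum},
\[
\E[\cR_T]\le C+C\sum_{t\le T}h(z_t)/\sqrt t\le CB_T.
\]

\paragraph{Violation.} Only one coordinate of $\hat b$ is nonzero. Lemma~\ref{lem:exp}, \eqref{eq:b1} and~\eqref{eq:b2} give
\[
\sum_k(Y_k)_-\le\frac{(z_t+2)\hat s}{\max_k\hat\alpha_k}+C(1+\|Z\|)\le z_t\Gamma_V+Cz_t\Big(\frac\tau t+t^{-1/12}\Big)+C(1+\|Z\|).
\]
By~\eqref{eq:m2} and $\E\tau\le C$, the expectation of the right-hand side on $\{t\ge\tau\}$ is at most $z_t\Gamma_V+C$. The sequence $z_t$ is nondecreasing and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. Hence $\E[\cV_T]\le2\Gamma_Vz_T\sqrt T+C\sqrt T$.\qed

\subsection{Proof of Theorem~\ref{th:V}}

For the pessimistic rule and $t\ge\tau$, Lemma~\ref{lem:exp} gives
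\begin{align*}
-Y_k&\le\hat\sigma_k(\|Z\|-z_t-2)+Ct^{-1/13}(1+\|Z\|),\\
F_+&\le(z_t+2)\sum_k\hat\alpha_k\hat\sigma_k+C(1+\|Z\|)\le z_t\Gamma_R+Cz_t\Big(\frac\tau t+t^{-1/12}\Big)+C(1+\|Z\|).
\end{align*}
The first line implies $(Y_k)_-\le C(1+\|Z\|)\ind{\|Z\|\ge z_t+1}$. So $\E[\cV_T]\le CB_T$ by~\eqref{eq:tail} and Lemma~\ref{lem:sum}. The second line has expectation at most $z_t\Gamma_R+C$ on $\{t\ge\tau\}$. Summing as above gives $\E[\cR_T]\le2\Gamma_Rz_T\sqrt T+C\sqrt T$.\qed

\subsection{Proof of Theorem~\ref{th:B}}

To obtain uniformity, take any sequence $\mu^{(t)}\to\mu$ in $U$ and consider round $t$ of the run on $\mu^{(t)}$. Since $\E\tau\le C$, we have $\tau/t\to0$ in probability. By~\eqref{eq:b1}--\eqref{eq:count} and Lemma~\ref{lem:shift}, the following limits hold in probability:
\[
n_j(t)/t\to p_jw^\star_j,\qquad\hat\alpha\to\alpha,\qquad\hat b\to b_\theta,\qquad(a_k)_{k,c}\to\sqrt{p_cw^\star_{k,c}}.
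\]
Let $j\in\cS$. By Kolmogorov's maximal inequality, $-Z_j(t)$ differs by $o(1)$ in probability from the normalized sum of the first $\lceil tp_jw^\star_j\rceil$ centered rewards of pair $j$. These sums are independent across pairs. Assumption~\ref{as:1} bounds their variances by $1$. The central limit theorem and Lemma~\ref{lem:exp} then show that
\[
(Y_k)_{k\in\cA}\ \Longrightarrow\ (b_{\theta,k}+\sigma'_kG_k)_{k\in\cA}\qquad\text{for some }\sigma'_k\le\sigma_k,
\]
and that $F-\ip\alpha Y\to0$ in probability.

On $\{t\ge\tau\}$ the shift is bounded, so~\eqref{eq:m2} gives uniform integrability. Adding independent centered noise can only increase the mean of a convex function, so we may replace $\sigma'_k$ by $\sigma_k$ in an upper bound. Thus
\[
\limsup_t\E[F_+\ind{t\ge\tau}]\le r(b_\theta),\qquad\limsup_t\sum_k\E[(Y_k)_-\ind{t\ge\tau}]\le v(b_\theta).
\]
The sequence $\mu^{(t)}$ was arbitrary, $U$ is compact, and the right-hand sides are continuous in $\mu$. These bounds are therefore uniform on $U$. Dividing by $\sqrt t$ and summing proves the theorem.\qed

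\subsection{Proof of Theorem~\ref{th:0}}

For $t\ge\tau$ we have $\|w(t)-w^\star\|\le Ct^{-2/3}$, and $w^\star$ satisfies every constraint strictly. So no violation occurs after $\tau$, and $\E[\cV_T]=O(1)$.

By~\eqref{eq:id}, $\E[\cR_T]=\sum_{j\notin\cS}\Delta_j\E[n_j(T+1)]$. After $\tau$, a pair $j\notin\cS$ can be pulled only if it has the largest index in its context. By Proposition~\ref{prop:burn}(i), this requires $\UCB_j(t)\ge\mu_j+\Delta_j-\delta$. If $t\le T$ and $n=n_j(t)>2\beta(T)/(\Delta_j-2\delta)^2$, it follows that $\hat\mu_{j,n}\ge\mu_j+\delta$. Each value of $n$ accounts for at most one pull, so~\eqref{eq:hoef} gives
\[
\E[n_j(T+1)]\le\E\tau+1+\frac{2\beta(T)}{(\Delta_j-2\delta)^2}+\frac2{\delta^2}.
\]
Divide by $\log T$, let $T\to\infty$, and then let $\delta\to0$.\qed

\section{Lower Bound}\label{app:low}

The three parts of Theorem~\ref{th:low} follow from one inequality for a weighted loss. We use the following weights $\omega_T,\omega'_T$, scale $\zeta_T$ and target $\Lambda(\mu)$:
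\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $\omega_T$ & $\omega'_T$ & $\zeta_T$ & $\Lambda(\mu)$\\
\midrule
Case (i) & $\sqrt T/B_T$ & $1$ & $z_T$ & $\Gamma_V$\\
Case (ii) & $1$ & $\sqrt T/B_T$ & $z_T$ & $\Gamma_R$\\
Case (iii) & $1$ & $\theta$ & $1$ & $L(\theta)$\\
\bottomrule
\end{tabular}
\end{center}
In the first two cases $\zeta_T\to\infty$, $\zeta_T\le\sqrt{\log T}$, and the large weight equals $e^{\zeta_T^2/2}$. The loss of a round is
\[
\ell_T(\mu,w)=\omega_T\big(f^\star(\mu)-f(\mu,w)\big)_++\omega'_T\sum_{k\in\cK}\big(\lambda_k-g_k(\mu,w)\big)_+.
\]

\begin{proposition}[Integrated lower bound]\label{prop:int}
In each case, for every policy and every Borel set $E\subset\cM$,
\begin{equation}\label{eq:int}
\liminf_{T\to\infty}\frac1{2\zeta_T\sqrt T}\int_E\E_\mu[\omega_T\cR_T+\omega'_T\cV_T]\,d\mu\ \ge\ \int_E\Lambda(\mu)\,d\mu.
\end{equation}
\end{proposition}

There are finitely many possible pairs $(\cA,\cS)$. By splitting $E$, we may assume that they are constant on $E$. Write $\mu=(x,y)$, where $x\in\R^\cS$ collects the means on $\cS$, and let $E_y=\{x:(x,y)\in E\}$.

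\subsection{The Loss of a Single Round}

Given $m\in\R^\cS$ and positive counts $n=(n_j)_{j\in\cS}$, let $\varphi_{m,n}$ be the density of $\mathcal N(m,\mathrm{diag}(1/n_j))$. Define
\[
Q_T(y,m,n,w)=\int_{E_y}\ell_T\big((x',y),w\big)\,\varphi_{m,n}(x')\,dx'.
\]
The next lemma is deterministic.

\begin{lemma}\label{lem:one}
Let $\mu=(x,y)\in E$, where $x$ is a Lebesgue density point of $E_y$, and let $\eta\in(0,1)$. Along a sequence $T\to\infty$, suppose that
\[
\eta T\le t\le T,\qquad w\to w^\star,\qquad n_j/t\to p_jw^\star_j\ \ (j\in\cS),\qquad\|m-x\|=O(t^{-1/2}).
\]
Then $\liminf\sqrt t\,Q_T(y,m,n,w)/\zeta_T\ge\Lambda(\mu)$.
\end{lemma}

\begin{proof}
Pass to a subsequence along which $\sqrt t\,Q_T/\zeta_T$ converges to its lower limit $q$. We may assume that $q<\infty$.

\textbf{1. Rescaling.} For $G\in\R^\cS$, let $\mu^G=\big((m_j+G_j/\sqrt{n_j})_{j\in\cS},\,y\big)$, and let $\Omega_T=\{G:\mu^G\in E\}$. Then $Q_T=\E[\ell_T(\mu^G,w)\ind{G\in\Omega_T}]$ for a standard Gaussian vector $G$.

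Fix $M>0$. The affine map $G\mapsto\mu^G$ has Jacobian of order $t^{-|\cS|/2}$. It sends $\{\|G\|\le M\zeta_T\}$ into a ball around $x$ of radius $O(\zeta_T/\sqrt t)=o(1)$. Since $x$ is a density point,
\begin{equation}\label{eq:dens}
\mathrm{Leb}\big(\{\|G\|\le M\zeta_T\}\setminus\Omega_T\big)=o\big(\zeta_T^{|\cS|}\big).
\end{equation}
The same argument applies with $1$ in place of $\zeta_T$. Hence $\Prob(G\in\Omega_T)\to1$.

For $k\in\cA$, linearity in the means gives
\[
Y_k(G):=\sqrt t\,\big(g_k(\mu^G,w)-\lambda_k\big)=b_k+\ip{a_k}G.
\]
Here $b_k=Y_k(0)$, and $a_k\in\R^\cS$ has entries $p_cw_{k,c}\sqrt{t/n_{k,c}}$ on the pairs of arm $k$ and zero elsewhere. The $a_k$ converge to orthogonal vectors $a_k^\circ$ with $\|a^\circ_k\|=\sigma_k$. The second sum in~\eqref{eq:id} is nonnegative, so on $\Omega_T$,
\begin{equation}\label{eq:loss}
\sqrt t\,\ell_T(\mu^G,w)\ge\omega_T\ip{\alpha(\mu^G)}{Y(G)}_++\omega'_T\sum_{k\in\cA}Y_k(G)_-.
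\end{equation}
By Lemma~\ref{lem:lp}, $\alpha(\mu^G)\to\alpha=\alpha(\mu)$ uniformly on $\{\|G\|\le M\zeta_T\}$.

Both weights are bounded away from zero. Integrating~\eqref{eq:loss} over $\Omega_T\cap\{\|G\|\le1\}$ and using~\eqref{eq:coer}, we get $\|b\|\le C(1+\sqrt t\,Q_T)$. So $b/\zeta_T$ is bounded. Along a further subsequence, $b/\zeta_T\to\bar b$.

\textbf{2. Case (iii).} On each fixed ball, the right-hand side of~\eqref{eq:loss} converges uniformly. The variables $\ip{a^\circ_k}G$ are independent with laws $\mathcal N(0,\sigma_k^2)$. Integrating over the ball and letting its radius grow gives $q\ge r(\bar b)+\theta v(\bar b)\ge L(\theta)$.

\textbf{3. Typical deviations in cases (i) and (ii).} Now $\zeta_T\to\infty$, so $Y(G)/\zeta_T\to\bar b$ uniformly on each fixed ball. Both weights are at least $1$. The same integration gives
\begin{equation}\label{eq:bulk}
q\ge\ip\alpha{\bar b}_++\sum_k(\bar b_k)_-.
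\end{equation}

\textbf{4. Rare deviations in case (i).} We claim that $\ip\alpha{\bar b}\le-s$. Suppose not. Since $\|\sum_k\alpha_ka^\circ_k\|=s$, the affine function
\[
u\mapsto\ip\alpha{\bar b}+\Big\langle\sum_k\alpha_ka^\circ_k,\,u\Big\rangle
\]
is positive somewhere in the open unit ball. So there are $\varepsilon>0$, $\varrho<1$ and a ball $D\subset\{\|u\|\le\varrho\}$ on which it is at least $2\varepsilon$. For large $T$ we then have $\ip{\alpha(\mu^G)}{Y(G)}\ge\varepsilon\zeta_T$ on $\Omega_T\cap\zeta_TD$.

By~\eqref{eq:dens}, this set eventually has Lebesgue measure at least $1$. On it, the Gaussian density is at least $(2\pi)^{-|\cS|/2}e^{-\varrho^2\zeta_T^2/2}$. As $\omega_T=e^{\zeta_T^2/2}$, inequality~\eqref{eq:loss} yields
\[
\sqrt t\,Q_T/\zeta_T\ge\varepsilon(2\pi)^{-|\cS|/2}e^{(1-\varrho^2)\zeta_T^2/2}\to\infty.
\]
This contradicts $q<\infty$ and proves the claim. It follows that $s\le-\ip\alpha{\bar b}\le(\max_k\alpha_k)\sum_k(\bar b_k)_-$. By~\eqref{eq:bulk}, $q\ge\Gamma_V$.

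\textbf{5. Rare deviations in case (ii).} Suppose that $\bar b_k<\sigma_k$ for some $k\in\cA$. Then $u\mapsto-\bar b_k-\ip{a^\circ_k}u$ is positive somewhere in the open unit ball. The argument of step 4, applied to the term $\omega'_TY_k(G)_-$ of~\eqref{eq:loss}, again contradicts $q<\infty$. So $\bar b_k\ge\sigma_k$ for all $k\in\cA$, and~\eqref{eq:bulk} gives $q\ge\Gamma_R$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:int}}

Pass to a subsequence along which the expression on the left of~\eqref{eq:int} converges to its lower limit. We may assume that this limit is finite. The weights are bounded away from zero and $\zeta_T\sqrt T=o(T)$, so $\int_E\E_\mu[\cR_T+\cV_T]\,d\mu=o(T)$. Along a further subsequence,
\begin{equation}\label{eq:cons}
\E_\mu[\cR_T+\cV_T]=o(T)\quad\text{for almost every }\mu\in E.
\end{equation}

\paragraph{1. Reduction to a Gaussian average.} Fix $t$ and $y$. Let $H$ be the history before round $t$, including the internal randomness, so that $w(t)$ is a function of $H$. Let $m$ and $n$ be the empirical means and the counts on $\cS$. Let $J$ indicate that all these counts are positive. Set $Q_{T,t}=Q_T(y,m,n,w(t))$ if $J=1$, and $Q_{T,t}=0$ otherwise.

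Whatever the policy, the likelihood ratio of $H$ between the instances $(x,y)$ and $(0,y)$ is $\exp\sum_{j\in\cS}n_j(x_jm_j-x_j^2/2)$. When $J=1$, this equals $N(H)\varphi_{m,n}(x)$ for a factor $N(H)$ that does not depend on $x$. By Tonelli's theorem,
\begin{align*}
\int_{E_y}\E_{(x,y)}\big[J\,\ell_T((x,y),w(t))\big]\,dx
&=\E_{(0,y)}\big[J\,N(H)\,Q_{T,t}\big]\\
&\ge\E_{(0,y)}\Big[J\,N(H)\,Q_{T,t}\int_{E_y}\varphi_{m,n}(x)\,dx\Big]
=\int_{E_y}\E_{(x,y)}[Q_{T,t}]\,dx.
\end{align*}
Integrate over $y$ and sum over $t$. By Fatou's lemma, it now suffices to prove that for almost every $\mu\in E$,
\begin{equation}\label{eq:goal}
\liminf_T\frac1{2\zeta_T\sqrt T}\sum_{t\le T}\E_\mu[Q_{T,t}]\ge\Lambda(\mu).
\end{equation}
By Lebesgue's density theorem and Fubini's theorem, for almost every $\mu=(x,y)\in E$ the point $x$ is a density point of $E_y$. Fix such a $\mu$ that also satisfies~\eqref{eq:cons}.

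\paragraph{2. The sampling proportions are forced.} The sum of the regret and the violation of a round is a continuous function on the compact set $\cW$. It vanishes only at $w^\star$. So~\eqref{eq:cons} implies
\[
\frac1T\sum_{t\le T}\E_\mu\|w(t)-w^\star\|\to0.
\]
Fix $\eta\in(0,1)$ and draw $t$ uniformly among the integers of $[\eta T,T]$, independently of the run. Then $w(t)\to w^\star$ in probability. The martingale $n_j(t)-p_j\sum_{u<t}w_j(u)$ has second moment at most $T$, so $n_j(t)/t\to p_jw^\star_j$ in probability. The martingale $n_j(t)(\hat\mu_j(t)-\mu_j)$ also has second moment at most $T$. Hence $\sqrt t\,\|m-x\|$ is bounded in probability.

\paragraph{3. Summation.} Choose $\delta_T\to0$ so slowly that, with probability tending to $1$,
\[
\|w(t)-w^\star\|\le\delta_T\quad\text{and}\quad\max_{j\in\cS}|n_j(t)/t-p_jw^\star_j|\le\delta_T.
\]
Fix $M>0$ and $\varepsilon\in(0,\Lambda(\mu))$. For large $T$, every outcome that satisfies these two bounds and $\sqrt t\,\|m-x\|\le M$ has $\sqrt t\,Q_{T,t}/\zeta_T\ge\Lambda(\mu)-\varepsilon$. Otherwise we could extract a sequence that contradicts Lemma~\ref{lem:one}. Letting $M\to\infty$, we see that this inequality holds with probability tending to $1$.

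The weights $t^{-1/2}$ are within a constant factor of each other on $[\eta T,T]$. Therefore
\[
\sum_{\eta T\le t\le T}\E_\mu[Q_{T,t}]\ge(\Lambda(\mu)-\varepsilon)\,\zeta_T\,\big(2(1-\sqrt\eta)-o(1)\big)\sqrt T.
\]
Letting $\varepsilon$ and $\eta$ tend to $0$ proves~\eqref{eq:goal}.\qed

\subsection{Proof of Theorem~\ref{th:low}}

Under the hypothesis of (i), $\omega_T\E_\mu[\cR_T]=O(\sqrt T)=o(\zeta_T\sqrt T)$. Under the hypothesis of (ii), the same holds for $\omega'_T\E_\mu[\cV_T]$. In each of the three cases, with $\theta$ fixed in the third, an instance at which the statement fails therefore satisfies
\[
\limsup_T\frac{\E_\mu[\omega_T\cR_T+\omega'_T\cV_T]}{2\zeta_T\sqrt T}<\Lambda(\mu).
\]
For some integer $N$, such an instance belongs to the Borel set
\[
E_N=\Big\{\mu\in\cM:\ \|\mu\|\le N,\ \Lambda(\mu)\le N,\ \ \frac{\E_\mu[\omega_T\cR_T+\omega'_T\cV_T]}{2\zeta_T\sqrt T}\le\Lambda(\mu)-\frac1N\ \text{ for all }T\ge N\Big\}.
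\]
Proposition~\ref{prop:int} shows that each $E_N$ is null. This proves (i) and (ii), and it proves (iii) simultaneously for all rational $\theta$. The left-hand side of (iii) is either infinite for all $\theta$ or continuous in $\theta$, and $L$ is continuous. So (iii) holds for all $\theta>0$.

For the local minimax statement, apply Proposition~\ref{prop:int} to a ball $E\subset U$ centered at $\mu$. Bound the average over $E$ by the supremum over $U$. In cases (i) and (ii), the metric under budget again contributes $o(\zeta_T\sqrt T)$. The lower limit in question is thus at least twice the average of $\Lambda$ over $E$. By Lemmas~\ref{lem:lp} and~\ref{lem:shift}, $\Lambda$ is continuous on $\cM$. Shrinking the ball to $\mu$ completes the proof.\qed

\end{document}
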